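\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\CCC}{\mathcal{C}}
\newcommand{\HHH}{\mathcal{H}}
\newcommand{\NNN}{\mathcal{N}}
\newcommand{\TTT}{\mathcal{T}}

\title{Testing for concept shift online without labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Vovk's label-conditional conformal martingales react to concept shift and ignore label shift,
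  but they need the label of every observation.
  This paper develops such tests for the case where no label is ever seen
  and only the number $K$ of classes is known.
  On any standard Borel object space we construct a label-free test martingale
  and a label-free test supermartingale.
  Each has the largest possible rate of exponential growth in its class,
  simultaneously for all piecewise stationary ergodic alternatives.
  The two rates are Kullback--Leibler distances to models of rank $K$ and of nonnegative rank $K$, respectively.
  They coincide for two classes.
  For three or more classes there are concept shifts that make the supermartingale grow exponentially
  and are invisible to every martingale, in every filtration.
  A version of de Finetti's theorem for rank $K$ describes all stationary processes that martingales cannot detect.
\end{abstract}

\section{Introduction}

Consider a stream of objects $X_n$ whose labels $Y_n$ take $K$ values and act as causes of the objects.
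A change in the frequencies of the labels is a \emph{label shift},
and a change in the distribution of the object given its label is a \emph{concept shift}.
Vovk \cite{Vovk:2020} showed how to monitor the second while allowing the first.
He ranks each new object among the earlier objects of the same class and gambles against the resulting p-values.
In the absence of concept shift the gambler's capital is a martingale, whatever the sequence of labels.

The main use of such a monitor is to tell when a deployed classifier should be retrained.
A deployed classifier, however, often never learns the true labels.
A camera on a production line sees good and defective parts without being told which are which.
When the images change, the reason may be a new proportion of defective parts, or it may be dirt on the lens.
Can we gather evidence that \emph{no} sequence of labels explains the images,
knowing nothing about what either class looks like?

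Ranking within classes is now impossible, but some symmetry survives.
Among any $K+1$ objects, two have the same label.
Swapping these two leaves the distribution of the data unchanged,
and it reverses the parity of the permutation that sorts the $K+1$ objects.
So this parity is a fair coin, and we do not need to know which two objects are responsible.

Our main result, Theorem~\ref{thm:rates}, determines how much evidence can be obtained without labels.
We let the data pass through finitely many unknown stationary ergodic regimes, changing at unknown times.
We find the best rate of growth for supermartingales and the best rate for martingales,
and attain each by a single process that knows neither the regimes nor the horizon.
The martingale is driven by p-values that are exactly independent and uniform under the null hypothesis,
as in conformal testing.
Theorem~\ref{thm:zero} shows that the supermartingale detects every alternative of this kind
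that cannot be explained by label shift, and that martingales can do the same only for $K\le2$.
Theorem~\ref{thm:deFinetti} is the de Finetti theorem behind this dichotomy.

For $K=1$ the problem is that of testing exchangeability online \cite{VNG:2003,RRLK:2022};
see \cite{BR:2026} for recent optimality results.
In that case the parity test becomes a form of pairwise betting \cite{Saha/Ramdas:2024}.
For $K\ge2$ I am not aware of earlier online tests that use no labels.
A batch test of the label shift assumption based on a labelled training set is given in \cite{Vaz:2019}.
Ranks of matrices have been used to bound the number of components of a mixture \cite{KS:2014},
and nonnegative factorization to recover hidden classes when pure label shift is assumed \cite{Roberts:2022}.

Optimal growth rates for composite IID null hypotheses against IID alternatives are studied in \cite{Ram/Ramdas:2026}.
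Zhang, Ramdas, and Wang \cite{ZRW:2024} found that, for finite null hypotheses,
the existence of exact tests depends on the linear span of the null and that of conservative tests on its convex hull.
For finitely many IID null distributions, He and Cheng \cite{He/Cheng:2026} give conditions
under which exactness costs nothing asymptotically.
For our null hypothesis it can cost everything.
Building exact tests from polynomials goes back to Linnik \cite{Linnik:1968};
see McCormack \cite{McCormack:2025} for the multinomial case.
The main technical step here (Lemma~\ref{lem:nested}) produces exact tests
that have the optimal exponent and are also nested in time, so that old data can be reused.

The results are stated in Section~\ref{sec:theory}, illustrated in Section~\ref{sec:examples},
and proved in the appendices.

\section{Theory}
\label{sec:theory}

The object space $\X$ is a standard Borel space, and $\Y:=\{1,\dots,K\}$.
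For $y\in\Y^n$, let $G_y$ be the group of permutations $\pi$ of $\{1,\dots,n\}$ with $y_{\pi(i)}=y_i$ for all $i$.
As in \cite{Vovk:2020}, a sequence $(X_1,Y_1),(X_2,Y_2),\dots$ is \emph{label-conditional exchangeable}
if, for all $n$, the conditional distribution of $(X_1,\dots,X_n)$ given $(Y_1,\dots,Y_n)=y$ is $G_y$-invariant.
Our null hypothesis $\HHH_K$ consists of the distributions of $(X_1,X_2,\dots)$ for such sequences.

For a tuple $Q=(Q_1,\dots,Q_K)$ of probability measures on $\X$ and a finite or infinite sequence $y$ of labels, set
\[
  Q_y:=Q_{y_1}\otimes Q_{y_2}\otimes\cdots.
\]
For infinite $y$, these measures and their mixtures belong to $\HHH_K$.
Since $\HHH_K\subseteq\HHH_{K+1}$, an upper bound on the number of classes is enough for validity.

A bounded measurable $g:\X^n\to\R$ is \emph{balanced}
if $\sum_{\pi\in G_y}g(x_{\pi(1)},\dots,x_{\pi(n)})=0$ for all $x\in\X^n$ and $y\in\Y^n$.
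It is \emph{alternating} in a set of arguments if swapping any two of them changes its sign.

\begin{proposition}\label{prop:balanced}
  For a bounded measurable $g:\X^n\to\R$, the following are equivalent:
  \begin{enumerate}
  \item[(i)] $\Expect g(X_1,\dots,X_n)=0$ under every distribution in $\HHH_K$;
  \item[(ii)] $\int g\dd Q_y=0$ for all $Q$ and all $y\in\Y^n$;
  \item[(iii)] $g$ is balanced;
  \item[(iv)] $g$ is a finite sum of bounded measurable functions, each alternating in some $K+1$ arguments.
  \end{enumerate}
\end{proposition}

The proof, in Appendix~\ref{app:balanced}, uses classical facts about the symmetric group.

A \emph{label-free transducer} outputs p-values $P_n=p_n(X_1,\dots,X_n,\tau)\in[0,1]$,
where the $p_n$ are measurable and $\tau$ is a sequence of independent uniform random numbers, independent of the data.
It is \emph{exact} if $P_1,P_2,\dots$ are independent and uniform under every distribution in $\HHH_K$.
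It is \emph{conservative} if $\Prob(P_n\le u\mid P_1,\dots,P_{n-1})\le u$ for all $n$ and $u\in[0,1]$
under every such distribution.

The simplest example is the \emph{parity transducer}.
Fix disjoint sets of $K+1$ times each and a measurable score $a:\X\to\R$.
When the objects $x_0,\dots,x_K$ in one of the sets have all arrived,
compute the sign of $\prod_{i<j}(a(x_j)-a(x_i))$.
Output a uniform random point of $[0,\frac12]$ if it is positive and of $[\frac12,1]$ if it is negative.
In all other cases, and at all other times, output a uniform random point of $[0,1]$.
The sign is balanced, so it has mean zero given the labels and the other objects.
Hence this transducer is exact.

We will always gamble against p-values in the same way:
\begin{equation}\label{eq:S}
  S_N:=\prod_{n=1}^N\bigl(1-\gamma_n+\gamma_nf(P_n)\bigr),
  \quad
  \gamma_n:=\frac1{(n+1)^2},
  \quad
  f(p):=\int_0^1ap^{a-1}\dd a.
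\end{equation}
The function $f$, a mixture of the power functions of \cite{VNG:2003}, is decreasing and integrates to 1.
So under $\HHH_K$, in the filtration of the p-values,
$S$ is a martingale for an exact transducer and a supermartingale for a conservative one.

We compare $S_N$ with all \emph{e-variables},
i.e., nonnegative measurable functions $E_N$ of $X_1,\dots,X_N,\tau$ with $\Expect E_N\le1$ throughout $\HHH_K$.
An e-variable is \emph{exact} if $\Expect E_N=1$ throughout $\HHH_K$.
The value at time $N$ of any label-free nonnegative supermartingale starting from 1 is an e-variable,
whatever the filtration; for a martingale it is an exact one.

Next we describe the alternatives.
A \emph{scenario} consists of stationary ergodic probability measures $\mu_1,\dots,\mu_r$ on $\X^\infty$,
called \emph{regimes}, and positive weights $w_1,\dots,w_r$ summing to 1.
Let $\mu_i^\ell$ be the distribution of the first $\ell$ coordinates under $\mu_i$.
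At horizon $N$, the scenario generates $(X_1,\dots,X_N)$ from $\mu_1^{N_1}\otimes\dots\otimes\mu_r^{N_r}$,
where $\sum_iN_i=N$ and $N_i/N\to w_i$ as $N\to\infty$.

Let $\conv_\ell(Q)$ be the set of convex combinations of the measures $Q_y$, $y\in\Y^\ell$.
Let $\lin_\ell(Q)$ be the set of their linear combinations that are probability measures;
negative coefficients are allowed here.
For $\CCC\in\{\conv,\lin\}$ and a probability measure $\nu$ on $\X^\ell$, define
\begin{equation}\label{eq:rho}
  d_Q(\nu):=\inf_{R\in\CCC_\ell(Q)}\KL(\nu\|R),
  \qquad
  \rho_{\CCC}:=\sup_{\ell\ge1}\frac1\ell\inf_Q\sum_{i=1}^rw_i\,d_Q(\mu_i^\ell),
\end{equation}
where $\KL$ is Kullback--Leibler divergence.
Clearly $0\le\rho_\lin\le\rho_\conv\le\infty$.
For IID regimes the supremum is attained at $\ell=1$ (see Section~\ref{sec:examples}).

\begin{theorem}\label{thm:rates}
  Fix $\X$ and $K$.
  \begin{enumerate}
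  \item[(a)]
    There is a conservative label-free transducer such that, in every scenario,
    $N^{-1}\ln S_N\to\rho_\conv$ in probability.
    In every scenario, any e-variables $E_N$ satisfy
    \[
      \limsup_{N\to\infty}N^{-1}\Expect\ln(1+E_N)\le\rho_\conv.
    \]
  \item[(b)]
    There is an exact label-free transducer such that, in every scenario,
    $N^{-1}\ln S_N\to\rho_\lin$ in probability.
    In every scenario, any exact e-variables $E_N$ satisfy
    \[
      \limsup_{N\to\infty}N^{-1}\Expect\ln(1+E_N)\le\rho_\lin.
    \]
  \end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rates}.
The competitors $E_N$ may be batch procedures designed for the given scenario and horizon.
Thus neither ignorance of the alternative nor the online protocol affects the rate.

To say when the rates vanish we need a notion of rank.
A \emph{slice} of a probability measure $R$ on $\X^\ell$ is a measure on $\X$ of the form
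\[
  B\mapsto R(B_1\times\dots\times B_{a-1}\times B\times B_{a+1}\times\dots\times B_\ell).
\]
The slices of a measure on $\X^\infty$ are those of its finite-dimensional marginals.
The \emph{rank} of a family of measures is the dimension of the linear span of all their slices.

\begin{theorem}\label{thm:zero}
  \begin{enumerate}
  \item[(a)]
    $\rho_\conv=0$ if and only if there is one $Q$ such that every regime is a mixture of the $Q_y$, $y\in\Y^\infty$.
  \item[(b)]
    $\rho_\lin=0$ if and only if $\{\mu_1,\dots,\mu_r\}$ has rank at most $K$.
  \item[(c)]
    If $K\le2$, then $\rho_\lin=\rho_\conv$ in every scenario.
    If $3\le K<|\X|$, there is a scenario with IID regimes and $\rho_\lin=0<\rho_\conv$.
  \end{enumerate}
\end{theorem}

The condition in (a) says that the scenario is a pure label shift.
Our last result describes the stationary processes on which all tests of parity type are fair.

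\begin{theorem}\label{thm:deFinetti}
  For a stationary probability measure $\mu$ on $\X^\infty$, the following are equivalent:
  \begin{enumerate}
  \item[(i)]
    $\int g\dd\mu=0$ for every bounded measurable function $g$ of finitely many coordinates
    that is alternating in some $K+1$ of them;
  \item[(ii)]
    almost every ergodic component of $\mu$ has rank at most $K$.
  \end{enumerate}
  For $K\le2$ these conditions are equivalent to $\mu\in\HHH_K$.
  For $3\le K<|\X|$ they are strictly weaker.
\end{theorem}

For $K=1$, condition (i) is exchangeability and rank 1 means IID, so we recover de Finetti's theorem.
For $K=2$ we obtain a symmetry that characterizes interleavings of two exchangeable sequences:
a stationary process is in $\HHH_2$ if and only if, for any three coordinates,
applying a uniformly random even permutation to them gives the same distribution as applying a uniformly random odd one.
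Theorems~\ref{thm:zero} and~\ref{thm:deFinetti} are proved in Appendices~\ref{app:zero} and~\ref{app:deFinetti}.

\section{Examples}
\label{sec:examples}

Suppose the regimes are IID, $\mu_i=\nu_i^\infty$.
If $R\in\CCC_1(Q)$, then $R^{\otimes\ell}\in\CCC_\ell(Q)$,
so the supremum in \eqref{eq:rho} is attained at $\ell=1$:
\begin{equation}\label{eq:iid}
  \rho_\CCC=\min\sum_{i=1}^rw_i\KL(\nu_i\|R_i).
\end{equation}
For $\rho_\lin$ the minimum is over probability measures $R_1,\dots,R_r$ spanning at most $K$ dimensions.
For $\rho_\conv$ they must be mixtures of the same $K$ probability measures.
When $\X$ is finite, these conditions bound the rank and the nonnegative rank of the matrix with rows $R_i$,
and $\rho_\conv$ is the residual error of probabilistic latent semantic analysis \cite{Hofmann:1999}.

There is another way to read $\rho_\conv$.
Let $T=i$ with probability $w_i$, and let $X\sim\nu_T$.
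Then
\[
  \rho_\conv=\min_YI(T;X\mid Y),
\]
where $I$ is conditional mutual information
and $Y$ ranges over $\Y$-valued variables jointly distributed with $(T,X)$.
Indeed, $I(T;X\mid Y)$ is the least divergence of the distribution of $(T,Y,X)$
from one of the form $w_i\pi_i(y)Q_y(\mathrm{d}x)$.
Minimizing this divergence over the conditional distribution of $Y$
leaves the divergence between the distributions of $(T,X)$, which is the sum in \eqref{eq:iid}.
So the evidence per observation is the amount of concept shift left by the most favourable labelling.

With $r\le K$ IID regimes nothing can be detected, since each regime might be a class of its own.
Earlier label shift therefore helps.
On the production line ($K=2$), two periods with different proportions of defective parts
determine a line in the space of distributions of images.
Any third regime off this line makes the martingale grow exponentially.

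Now let $K=3$, and let $\nu_1,\dots,\nu_4$ be uniform on
\begin{equation}\label{eq:square}
  \{1,2\},\quad\{2,3\},\quad\{3,4\},\quad\{4,1\}.
\end{equation}
This is the standard example of rank 3 and nonnegative rank 4 \cite{CR:1993}.
Three classes cannot explain these regimes, and the supermartingale grows exponentially.
But $\nu_4=\nu_1-\nu_2+\nu_3$,
so the distribution of the data is a linear combination of null distributions, with coefficients summing to 1.
Hence the p-values of every exact transducer remain independent and uniform.

\begin{remark}
  A labelled training set can be used by sorting it by class and placing it before the unlabelled stream.
  This preserves label-conditional exchangeability and supplies $K$ regimes.
  If the class distributions are linearly independent,
  the martingale then detects any single new IID regime outside their span.
\end{remark}

\section{Conclusion}

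Knowing the number of classes is enough to test for concept shift online,
with finite-sample validity and with no assumptions on the distributions of the classes.
The optimal rates are given by \eqref{eq:rho}.
For two classes exact validity is free, and for more classes it can leave the test powerless.

The transducers of Theorem~\ref{thm:rates} are optimal only to first order.
They use a number of digits of each object that grows very slowly, and I make no claim about their computational efficiency.
The parity transducer is cheap, but I make no claim that it is optimal.
It would be useful to find practical procedures between the two,
and to determine the rates when a given fraction of the labels can be requested.

\appendix

\section{Proof of Proposition~\ref{prop:balanced}}
\label{app:balanced}

Conditioning on the labels gives (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is clear.
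For (ii)$\Rightarrow$(iii), note that (ii) extends by homogeneity to finite measures $Q_a$.
Fix $x,y$ and take $Q_a:=\sum_{i:y_i=a}t_i\delta_{x_i}$ with $t_i>0$.
Then $\int g\dd Q_y$ is the zero polynomial in $t_1,\dots,t_n$,
and its coefficient of $t_1\cdots t_n$ is $\sum_{\pi\in G_y}g(x_{\pi(1)},\dots,x_{\pi(n)})$.

For (iv)$\Rightarrow$(iii), two of any $K+1$ positions have the same label.
Their transposition lies in $G_y$ and changes the sign of a function alternating in those positions.

For (iii)$\Rightarrow$(iv), let the real group algebra $\mathcal A$ of the symmetric group act on functions by permuting arguments.
Set $B_y:=\sum_{\pi\in G_y}\pi$.
For a set $W$ of $K+1$ positions, set $A_W:=\sum\sgn(\pi)\pi$, the sum being over the permutations of $W$.
Both families are closed under conjugation,
so $\sum_y\mathcal AB_y+\sum_WA_W\mathcal A$ is a two-sided ideal.
The irreducible representation with a given Young diagram is annihilated
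neither by the row symmetrizer nor by the column antisymmetrizer of that diagram \cite[Lecture~4]{FH:1991}.
If the diagram has at most $K$ rows, the former is some $B_y$.
Otherwise the latter has some $A_W$ as a factor.
So the ideal annihilates no irreducible representation, and by semisimplicity it equals $\mathcal A$.
Write $1=\sum_yc_yB_y+\sum_WA_Wc_W$ with $c_y,c_W\in\mathcal A$.
For balanced $g$ this gives $g=\sum_WA_W(c_Wg)$, as required.

\section{Proof of Theorem~\ref{thm:rates}}
\label{app:rates}

We prove the two parts together, with $\CCC=\conv$ for (a) and $\CCC=\lin$ for (b).
A tuple of probability measures $R_i$ on $\X^{\ell_i}$ is \emph{admissible}
if there is one $Q$ with $R_i\in\CCC_{\ell_i}(Q)$ for all $i$.

By the Borel isomorphism theorem we assume from now on that $\X$ is a closed subset of $\{0,1\}^\infty$.
Truncation of objects to their first $k$ digits, and its action on measures, is denoted by $[\cdot]_k$.
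All our definitions also apply to the finite object space $\X_k:=[\X]_k$.

We use the standard properties of $\KL$ \cite{PW:2025}:
the chain rule, joint convexity, joint weak lower semicontinuity, the data processing inequality,
and $\KL([\nu]_k\|[R]_k)\uparrow\KL(\nu\|R)$.
We also use the method of types \cite[Section~11.1]{CT:2006}.
An IID sample of size $b$ from a distribution $R$ on a finite set $\Omega$
has at most $(b+1)^{|\Omega|}$ possible empirical distributions $\nu$.
Each has probability at most $e^{-b\KL(\nu\|R)}$, and at least $(b+1)^{-|\Omega|}$ if $R=\nu$.

\subsection*{Three lemmas}

\begin{lemma}\label{lem:rank}
  For $\CCC=\lin$, a tuple is admissible if and only if its rank is at most $K$.
  It suffices to check this for the slices defined by clopen sets.
\end{lemma}

\begin{proof}
  Slices of elements of $\lin_\ell(Q)$ lie in the span of $Q_1,\dots,Q_K$.
  Conversely, let the clopen slices span a space $V$ of dimension $d\le K$.
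  Choose a basis $Q_1,\dots,Q_d$ of normalized slices
  and simple functions $e_a$ with $\int e_a\dd Q_b=1_{a=b}$.
  The operator $\Pi\lambda:=\sum_a(\int e_a\dd\lambda)Q_a$ is the identity on $V$.
  So applying $\Pi$ to one coordinate of a member $R$ of the tuple
  does not change its values on clopen rectangles, and hence does not change $R$.
  Applying it to all coordinates gives
  $R=\sum_y(\int e_{y_1}\otimes\dots\otimes e_{y_\ell}\dd R)\,Q_y$.
\end{proof}

\begin{lemma}\label{lem:truncation}
  For fixed $\ell_1,\dots,\ell_r$ the admissible tuples form a weakly compact set.
  For probability measures $\nu_i$ on $\X^{\ell_i}$ and $c_i>0$,
  the infimum $D$ of $\sum_ic_i\KL(\nu_i\|R_i)$ over this set is attained.
  Moreover, $D=\sup_kD_k$, where $D_k$ is the same quantity for $[\nu_i]_k$ and $\X_k$.
\end{lemma}

\begin{proof}
  For $\CCC=\conv$ the set is a continuous image of a compact set.
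  For $\CCC=\lin$, Lemma~\ref{lem:rank} describes it by the closed conditions
  $\det(\lambda_a(B_b))_{a,b=0}^K=0$, where the $\lambda_a$ are clopen slices and the $B_b$ are clopen sets.
  Lower semicontinuity gives attainment, and data processing gives $D_k\le D$.

  Map a minimizer for $D_k$ into $\X$ by a right inverse of truncation, obtaining an admissible tuple $R^{(k)}$.
  For $k\ge k_0$ we have $\sum_ic_i\KL([\nu_i]_{k_0}\|[R_i^{(k)}]_{k_0})\le D_k$.
  Let $k\to\infty$ along a subsequence on which $R^{(k)}$ converges, and then let $k_0\to\infty$.
  This gives $D\le\sup_kD_k$.
\end{proof}

The next argument is familiar from adversarial hypothesis testing \cite{BHLP:2020}.

\begin{lemma}\label{lem:chain}
  Let the object space be finite.
  Then $d_Q$ is convex, and $d_Q(\nu)\ge\sum_ad_Q(\nu_{W_a})$
  for the marginals of $\nu$ on any disjoint sets of coordinates $W_1,W_2,\dots$.
\end{lemma}

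\begin{proof}
  The sets $\CCC_\ell(Q)$ are convex, which gives the first claim.
  Marginals of $R\in\CCC_\ell(Q)$, and its conditional distributions given some of the coordinates,
  again belong to sets of this form with the same $Q$.
  By the chain rule, $\KL(\nu\|R)$ is therefore at least the sum over $a$ of the $\nu$-expectation of $d_Q$
  at the conditional distribution of the coordinates $W_a$ given $W_1,\dots,W_{a-1}$.
  Now apply Jensen's inequality.
\end{proof}

\subsection*{The upper bound}

Let $(R_i)$ be admissible, with $R_i$ on $\X^{N_i}$.
Then $R:=R_1\otimes\dots\otimes R_r$ is a combination of the $Q_y$, $y\in\Y^N$, with coefficients summing to 1.
In case (a) the coefficients are nonnegative, and in case (b) $E_N$ is exact.
In both cases $\Expect_RE_N\le1$.
The Donsker--Varadhan inequality $\Expect_\nu\ln Z\le\KL(\nu\|R)+\ln\Expect_RZ$ now gives
\[
  \Expect\ln(1+E_N)\le\ln2+\sum_i\KL(\mu_i^{N_i}\|R_i).
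\]
Put $\ell:=N_1\cdots N_r$.
By Lemma~\ref{lem:truncation}, Lemma~\ref{lem:chain}, and stationarity, the infimum of the last sum is
\[
  \sup_k\inf_Q\sum_id_Q([\mu_i^{N_i}]_k)
  \le
  \sup_k\inf_Q\sum_i\frac{N_i}{\ell}d_Q([\mu_i^\ell]_k)
  \le
  \rho_\CCC\max_i\frac{N_i}{w_i}.
\]
Dividing by $N$ proves both upper bounds.

\subsection*{Nested tests}

Evidence for a change comes from comparing distant parts of the stream, so the same data must be used repeatedly.
We arrange this through a decreasing sequence of randomized tests.

Fix $k\ge2$ and set $\epsilon:=1/k$ and $m:=2^{k^2}$.
A \emph{word} is an element of $\Omega:=(\X_k)^k$.
Let $\Delta$ be the simplex of distributions on $\Omega$, with the $\ell_1$ distance,
and let $\Gamma\subseteq\Delta$ be a finite $\epsilon$-net.
Let $\NNN_j\subseteq\Delta^j$ be the compact set of admissible $j$-tuples.
For $h\in\Gamma^j$, $j\le m$, and $R\in\Delta^j$, set
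\[
  \kappa_h(R):=\min\Bigl\{\sum_{t=1}^j\KL(\nu_t\|R_t):\|\nu_t-h_t\|\le3\epsilon\text{ for all }t\Bigr\},
  \qquad
  \iota_h:=\min_{R\in\NNN_j}\kappa_h(R).
\]
The function $\kappa_h$ is lower semicontinuous.
The number $\iota_h$ is finite, since uniform distributions are admissible, and it does not decrease when $h$ is extended.

We consider functions of $j$ lists of words.
For $R\in\Delta^j$, the symbols $\Prob_R$ and $\Expect_R$ will mean that all words are independent
and those in list $t$ have distribution $R_t$.

\begin{lemma}\label{lem:nested}
  For all large $M$ there are functions $\phi_h:(\Omega^M)^j\to(0,1]$ and numbers $\beta_h\in(0,1]$,
  for $h\in\Gamma^j$ and $0\le j\le m$, equal to 1 for $j=0$, with these properties.
  \begin{enumerate}
  \item[(i)] If $h'$ extends $h$, then $\phi_{h'}\le\phi_h$ and $\beta_{h'}\le\beta_h$.
  \item[(ii)] $\beta_h\le e^{-M(\iota_h-2\epsilon)}$.
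  \item[(iii)] $\phi_h\ge1-\epsilon$ on the set $U_h$ where, for each $t$,
    the empirical distribution of list $t$ is within $2\epsilon$ of $h_t$.
  \item[(iv)] Regard $\phi_h$ as a function of $jMk$ objects.
    Its average over any group $G_y$ lies in $[\beta_h,2\beta_h]$ if $\CCC=\conv$,
    and equals $\beta_h$ if $\CCC=\lin$.
  \end{enumerate}
\end{lemma}

In both proofs we cut $y\in\Y^{jMk}$ into $j$ lists of $M$ \emph{label words} in $\Y^k$.
For any $Q$ and any distributions $\pi_t$ on $\Y^k$, the tuple
\begin{equation}\label{eq:R}
  R_t:=\sum_{u\in\Y^k}\pi_t(u)Q_u,\qquad t=1,\dots,j,
\end{equation}
is in $\NNN_j$.
Sampling from $\Prob_R$ amounts to drawing the label words independently from the $\pi_t$ and then the objects from $Q_y$.

\begin{proof}[Proof for $\CCC=\conv$]
  We use a test of Hoeffding's type \cite{Hoeffding:1965}:
  $\beta_h:=\min(1,e^{-M(\iota_h-2\epsilon)})$ and $\phi_h:=\max(\beta_h,1_{U_h})$.
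  Only (iv) needs proof, and it suffices to show that $U_h$ occupies a fraction at most $\beta_h$ of each $G_y$-orbit.

  Fix an orbit and let $Q_a$ be the empirical distribution of the objects with label $a$ (arbitrary if there are none).
  The measure $Q_y$ is uniform on the orbit and gives it mass at least $1/\mathrm{poly}(M)$,
  where $\mathrm{poly}$ stands for a polynomial depending only on $k$ and $K$.
  So the fraction is at most $\mathrm{poly}(M)Q_y(U_h)$.
  Let $\pi_t$ be the empirical distribution of the $t$th list of label words, and define $R$ by \eqref{eq:R}.
  For this $Q$, the probability $Q_y(U_h)$ depends on $y$ only through $\pi_1,\dots,\pi_j$,
  and independent label words reproduce these empirical distributions with probability at least $1/\mathrm{poly}(M)$.
  Hence the fraction is at most $\mathrm{poly}(M)\Prob_R(U_h)\le\mathrm{poly}(M)e^{-M\iota_h}$.
  As it is also at most 1, it is at most $\beta_h$ for large $M$.
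\end{proof}

\begin{proof}[Proof for $\CCC=\lin$]
  If $\iota_h\le\epsilon$, set $\phi_h:=\beta_h:=1$.
  Suppose $\iota_h>\epsilon$.
  A \emph{row} consists of $b$ words from each of the $j$ lists.
  It \emph{passes} if, for each $t$, the empirical distribution of its words from list $t$ is within $3\epsilon$ of $h_t$.
  Let $p(R)$ be the $\Prob_R$-probability of passing, and put
  \[
    \alpha_h:=3^{-j}e^{-b(\iota_h-\epsilon)}.
  \]

  \emph{Step 1: a uniformly small unbiased estimate of $p$.}
  We find an integer $C$, independent of $b$ and $h$,
  and for all large $b$ a function $\hat p_h$ of $Cb$ words from each list, such that
  \begin{equation}\label{eq:estimate}
    |\hat p_h|\le\alpha_h/2\text{ everywhere},
    \qquad
    \Expect_R\hat p_h=p(R)\text{ for all }R\in\NNN_j.
  \end{equation}
  The idea is to damp $p$ away from $\NNN_j$ and then raise its degree,
  as in P\'olya's theorem on positive polynomials \cite{Polya:1928}.

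  For $z=(z_1,\dots,z_j)\in(\mathbb C^\Omega)^j$ put $s(z):=\prod_t\sum_\omega z_t(\omega)$.
  Let $\Sigma$ be the compact set of $z$ with $\|z_t\|_1=1$ for all $t$.
  For $z\in\Sigma$, the array $|z|$ of absolute values lies in $\Delta^j$.
  The function $p$ is a polynomial with nonnegative coefficients, homogeneous of degree $b$ in each $z_t$.
  By the method of types,
  \begin{equation}\label{eq:p-bound}
    |p(z)|\le p(|z|)\le(b+1)^{j|\Omega|}e^{-b\kappa_h(|z|)},\qquad z\in\Sigma.
  \end{equation}
  By Lemma~\ref{lem:rank}, $\NNN_j$ is the zero set in $\Delta^j$ of a sum of squares of determinants.
  Subtract a small multiple of this sum from 1 and homogenize using the factors $\sum_\omega z_t(\omega)$.
  We obtain a real polynomial $\Lambda$, homogeneous of some degree $d$ in each $z_t$,
  with $\Lambda=1$ on $\NNN_j$ and $0\le\Lambda<1$ on $\Delta^j\setminus\NNN_j$.

  Put $\theta:=e^{-\iota_h+\epsilon/2}$.
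  If upper semicontinuous functions on a compact set decrease to a limit that is everywhere below $\theta$,
  then one of them is everywhere below $\theta$.
  We use this twice.
  First, on $\Delta^j$ the functions $e^{-\kappa_h}\Lambda^a$ decrease, as $a\to\infty$,
  to $e^{-\kappa_h}1_{\NNN_j}<\theta$.
  Fix an integer $a$ with $e^{-\kappa_h}\Lambda^a<\theta$ on $\Delta^j$.
  Second, $|s|\le1$ on $\Sigma$.
  Equality holds only if each $z_t$ is a multiple of $|z_t|$ by a number of modulus 1,
  and then $|\Lambda(z)|=\Lambda(|z|)$.
  So, for all large integers $a'$,
  \begin{equation}\label{eq:damping}
    e^{-\kappa_h(|z|)}|\Lambda(z)|^a|s(z)|^{a'}<\theta,\qquad z\in\Sigma.
  \end{equation}
  There are finitely many $h$, so we can make $C:=1+ad+a'$ the same for all of them.

  The polynomial $\tilde p:=p\cdot(\Lambda^as^{a'})^b$ is homogeneous of degree $Cb$ in each $z_t$ and equals $p$ on $\NNN_j$.
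  By \eqref{eq:p-bound} and \eqref{eq:damping}, $|\tilde p|\le(b+1)^{j|\Omega|}\theta^b$ on $\Sigma$.
  Define $\hat p_h$, as a function of the array $c$ of word counts, by
  \[
    \tilde p(z)=\sum_c\hat p_h(c)\,\mathrm{mult}(c)\,z^c,
  \]
  where $\mathrm{mult}(c)$ is the product of the $j$ multinomial coefficients.
  Then $\Expect_R\hat p_h=\tilde p(R)$ on $\Delta^j$.
  Fix $c$ and take $R:=c/(Cb)$.
  Cauchy's estimate on the torus $|z|=R$ gives $|\hat p_h(c)|\,\mathrm{mult}(c)R^c\le\max_\Sigma|\tilde p|$ (with $0^0=1$).
  The method of types gives $\mathrm{mult}(c)R^c\ge(Cb+1)^{-j|\Omega|}$.
  Hence $|\hat p_h|\le(Cb+1)^{2j|\Omega|}\theta^b$.
  Since $\alpha_h=3^{-j}e^{b\epsilon/2}\theta^b$, this proves \eqref{eq:estimate} for large $b$.

  \emph{Step 2: the tests.}
  Fix an integer $J\ge1$ with $\frac{J}{J+C}(\iota_h-\epsilon)>\iota_h-2\epsilon$ for all $h$ under consideration,
  and let $b:=\lfloor M/(J+C)\rfloor$.
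  Use the first $Jb$ words of each list to form $J$ rows, and the next $Cb$ words to compute $\hat p_h$.
  Let $\chi_i$ be the indicator that the first $i$ rows all pass, with $\chi_0=1$.
  Set
  \[
    \psi_h:=\chi_J+(\alpha_h-\hat p_h)\sum_{i=0}^{J-1}\chi_i\,\alpha_h^{J-1-i}.
  \]
  By \eqref{eq:estimate}, $0<\psi_h\le1+3\alpha_h$.
  For $R\in\NNN_j$ and $p=p(R)$, independence gives
  \begin{equation}\label{eq:telescope}
    \Expect_R\psi_h=p^J+(\alpha_h-p)\sum_{i=0}^{J-1}p^i\alpha_h^{J-1-i}=\alpha_h^J.
  \end{equation}
  Let $\phi_h$ be $1-\epsilon/2$ times the average of $\psi_h$ over all rearrangements of the words within each list,
  and let $\beta_h:=(1-\epsilon/2)\alpha_h^J$.
  For large $M$ we have $\phi_h\le1$, because $\alpha_h\to0$.

  For (i), let $h'$ be a proper extension of $h$.
  Then $\alpha_{h'}\le\alpha_h/3$, and so
  \[
    0<\alpha_{h'}-\hat p_{h'}\le\tfrac32\alpha_{h'}\le\tfrac12\alpha_h\le\alpha_h-\hat p_h.
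  \]
  A row that passes for $h'$ also passes for $h$.
  Thus $\psi_{h'}\le\psi_h$ term by term, and averaging preserves this.
  Property (ii) follows from the choice of $J$.
  For (iii), after a random rearrangement each row consists of samples without replacement.
  By Chebyshev's inequality all $J$ rows pass with probability tending to 1 as $M\to\infty$, uniformly on $U_h$.

  For (iv), fix $Q$.
  By symmetry, $\int\phi_h\dd Q_y$ depends on $y$ only through the counts of the label words in each list.
  By \eqref{eq:R} and \eqref{eq:telescope}, its mean is $\beta_h$
  whenever these counts are independent multinomial vectors.
  The multinomial family is complete, so $\int\phi_h\dd Q_y=\beta_h$ for every $y$.
  By Proposition~\ref{prop:balanced}, $\phi_h-\beta_h$ is balanced.
\end{proof}

\subsection*{The transducers}

A \emph{cell} is a run of $L$ consecutive objects.
To process it with parameter $k$, truncate the objects and cut them into $\lfloor L/k\rfloor$ words.
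Choose $\lfloor\sqrt L\rfloor$ of the words at random as the \emph{pilot}.
The other $M:=\lfloor L/k\rfloor-\lfloor\sqrt L\rfloor$ words form the \emph{main list}.
The \emph{centre} of the cell is a point of $\Gamma$ nearest to the empirical distribution of the pilot.

Choose $L_k$ so that three conditions hold for all $L\ge L_k$:
\begin{itemize}
\item Lemma~\ref{lem:nested} applies to $M$;
\item $Mk\ge(1-\epsilon)L$;
\item whatever the objects, the centre is within $2\epsilon$ of the empirical distribution of the main list
  with probability at least $1-\epsilon/m$.
\end{itemize}
The last is possible by Chebyshev's inequality.
Choose integers $v_k$, $k\ge2$, with $2^{v_k}\ge L_k$, $v_k\ge2k^2$, and $v_{k+1}\ge2v_k$.
Set $k(v):=k$ for $v_k\le v<v_{k+1}$.

Independently for each $v\ge v_2$, declare $2^v$ a \emph{restart time} with probability $1/k(v)$.
The \emph{epoch} following a restart at $2^v$ lasts up to and including the next restart time.
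It uses $k:=k(v)$ and $L:=2^v$.
Its $t$th cell, $t\le m$, occupies the times $tL+1,\dots,(t+1)L$, provided these belong to the epoch.
Note that $m\le\sqrt L$.

Let $h_1,h_2,\dots$ be the centres of the cells of an epoch.
Write $\phi_j$ for $\phi_{h_1\dots h_j}$ evaluated at the first $j$ main lists,
write $\beta_j$ for $\beta_{h_1\dots h_j}$, and set $q_j:=\beta_j/\beta_{j-1}$.
The epoch starts alive.
If it is alive when cell $j$ is completed, it survives with probability $\phi_j/\phi_{j-1}$ and otherwise dies for good.
At that time:
\begin{itemize}
\item
  the exact transducer outputs a uniform random point of $[0,q_j]$ on survival and of $[q_j,1]$ on death;
\item
  the conservative transducer outputs $\min(1,2q_j)$ on survival and 1 on death.
\end{itemize}
At all other times the exact transducer outputs a fresh uniform random number, and the conservative one outputs 1.

\subsection*{Validity}

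Let the data be label-conditional exchangeable.
Condition on the restart times and the positions of the pilots.
Consider an epoch whose last cell ends at time $n$.
Condition also on $Y_1,\dots,Y_n$, on all objects up to time $n$ outside the main lists of this epoch,
and on all p-values preceding the epoch.
The centres are now constants,
and the distribution of the main lists is invariant under the permutations preserving the labels.
The probability of surviving the first $j$ cells is the conditional mean of $\phi_j$.

In the exact case this is $\beta_j=q_1\cdots q_j$, by Lemma~\ref{lem:nested}(iv).
So the time of death has the same distribution as the first $j$
at which a sequence of independent uniform variables exceeds $q_j$.
Given that time, our outputs have the same conditional distribution as those variables.
Hence the p-values of the epoch are independent and uniform given the earlier ones, and the transducer is exact.

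In the conservative case, Lemma~\ref{lem:nested}(iv) bounds the probability of surviving cell $j$,
given survival so far, by $2\beta_j/\beta_{j-1}=2q_j$.
The earlier p-values are determined by the conditioning and the history of survival.
So the transducer is conservative.

\subsection*{The lower bound}

Fix a scenario.
Let $2^u\le N<2^{u+1}$ and $k^*:=k(u)$.
For large $N$ we have $k(v)\in\{k^*-1,k^*\}$ whenever $u-(k^*)^2\le v\le u$.
The probability of no restart with $u-(k^*-1)^2<v\le u$ is thus at most $(1-1/k^*)^{(k^*-1)^2}$.
The probability of some restart with $u-\sqrt{k^*}\le v\le u$ is at most $(\sqrt{k^*}+1)/(k^*-1)$.
Both tend to 0.
We may therefore condition on restart times for which the epoch containing $N$ has, uniformly,
\[
  k\to\infty,\qquad L=o(N),\qquad N\le mL.
\]
The purpose of the random restarts is exactly this: the current epoch covers almost all of the data.

Let $j=\lfloor N/L\rfloor-1\le\sqrt N$ be the number of its completed cells, and let $h=(h_1,\dots,h_j)$.
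With probability at least $1-2\epsilon$,
the empirical distribution $\hat\nu_t$ of each main list is within $2\epsilon$ of $h_t$
and, by Lemma~\ref{lem:nested}(iii), the epoch survives all $j$ cells.
On this event the $j$ corresponding p-values have product at most $2^j\beta_h$.
For $\eta\in(0,1)$ we have $f(p)\ge\frac12\eta^2p^{\eta-1}$, and also $\prod_n(1-\gamma_n)=\frac12$.
So \eqref{eq:S} and Lemma~\ref{lem:nested}(ii) give, for fixed $\eta$,
\begin{equation}\label{eq:growth}
  \ln S_N\ge(1-\eta)\ln\frac1{\beta_h}-O(\sqrt N\ln N)\ge(1-\eta)M\iota_h-o(N).
\end{equation}

Fix $\ell$ and $k_0$, and let $N$ be so large that $k\ge\max(\ell,k_0)$.
By the definition of $\iota_h$, there are $Q$ and $\nu_1,\dots,\nu_j$
with $\|\nu_t-\hat\nu_t\|\le5\epsilon$ and $\iota_h\ge\sum_td_Q(\nu_t)$.
The $k-\ell+1$ windows $W$ of $\ell$ consecutive positions in a word split into at most $\ell$ families of disjoint windows.
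So Lemma~\ref{lem:chain} gives $\ell\,d_Q(\nu_t)\ge\sum_Wd_Q((\nu_t)_W)$.
Let $\TTT_i$ be the set of completed cells lying within regime $i$,
and let $\bar\nu_i$ be the average of $[(\nu_t)_W]_{k_0}$ over $t\in\TTT_i$ and all $W$.
By convexity and data processing,
\[
  M\iota_h\ge\frac1\ell\sum_{i=1}^rM|\TTT_i|(k-\ell+1)\,d_{[Q]_{k_0}}(\bar\nu_i).
\]
The factor $M|\TTT_i|(k-\ell+1)$ equals $(w_i+o(1))N$.
It counts the windows inside the words of the main lists of $\TTT_i$,
which are therefore all but $o(N)$ of the windows of length $\ell$ in regime $i$.
Since $\epsilon\to0$, the ergodic theorem gives $\bar\nu_i\to[\mu_i^\ell]_{k_0}$ in probability.

On the fixed finite space $\X_{k_0}$, the function $(\nu_i)\mapsto\inf_Q\sum_iw_id_Q(\nu_i)$
is lower semicontinuous, by the compactness in Lemma~\ref{lem:truncation}.
Hence, for each $\delta>0$, with probability tending to 1,
\[
  \frac{M\iota_h}{N}\ge\frac1\ell\inf_Q\sum_iw_i\,d_Q([\mu_i^\ell]_{k_0})-\delta.
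\]
By Lemma~\ref{lem:truncation}, the supremum of the first term on the right over $k_0$ and $\ell$ is $\rho_\CCC$.
Together with \eqref{eq:growth}, this gives $\Prob(N^{-1}\ln S_N\ge c)\to1$ for every $c<\rho_\CCC$.

If $\rho_\CCC=\infty$, we are done.
Otherwise put $Z_N:=N^{-1}\ln(1+S_N)\ge0$.
We have shown that $\Expect(\rho_\CCC-Z_N)^+\to0$,
and the upper bound gives $\limsup\Expect Z_N\le\rho_\CCC$.
So $Z_N\to\rho_\CCC$ in mean.
Since $S_N\ge\frac12$, we have $|Z_N-N^{-1}\ln S_N|\le N^{-1}\ln3$, which completes the proof.

\section{Proof of Theorem~\ref{thm:zero}}
\label{app:zero}

By Lemma~\ref{lem:truncation}, $\rho_\CCC=0$ if and only if $(\mu_1^\ell,\dots,\mu_r^\ell)$ is admissible for every $\ell$.
Part (b) follows from Lemma~\ref{lem:rank}, as the span of the slices increases with $\ell$.

For (a), suppose $\rho_\conv=0$.
The sets of $Q$ with $\mu_i^\ell\in\conv_\ell(Q)$ for all $i$ are nonempty, compact, and decreasing in $\ell$.
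Take $Q$ in their intersection.
For each $i$, the sets of distributions of $y\in\Y^\infty$ for which the mixture of the $Q_y$ has marginal $\mu_i^\ell$
are also nonempty, compact, and decreasing.
A distribution in their intersection represents $\mu_i$.
The converse is immediate.

For the first claim of (c), it suffices to find for each $Q$ a tuple $Q'$
with $\lin_\ell(Q)\subseteq\conv_\ell(Q')$ for all $\ell$
(for matrices this fact is in \cite{CR:1993}).
This is trivial unless $K=2$ and $Q_1\ne Q_2$.
In that case the probability measures on the line through $Q_1$ and $Q_2$ form a closed segment.
Let $Q'_1,Q'_2$ be its endpoints.
For $\delta\in(0,1)$ the measure $Q'_2-\delta Q'_1$ is not nonnegative,
so some set $B_1$ has $Q'_2(B_1)<\delta Q'_1(B_1)$.
Similarly, some $B_2$ has $Q'_1(B_2)<\delta Q'_2(B_2)$.
Any $R\in\lin_\ell(Q)$ can be written as $\sum_yc_yQ'_y$, and
\[
  c_y=\lim_{\delta\to0}\frac{R(B_{y_1}\times\dots\times B_{y_\ell})}{Q'_y(B_{y_1}\times\dots\times B_{y_\ell})}\ge0.
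\]

For the second claim, identify $K+1$ points of $\X$ with $1,\dots,K+1$.
Take $\nu_1,\dots,\nu_4$ from \eqref{eq:square} and $\nu_i:=\delta_i$ for $5\le i\le K+1$.
These measures span $K$ dimensions, so $\rho_\lin=0$.
Suppose they were all mixtures of $Q_1,\dots,Q_K$.
A component used in a mixture is concentrated on the support of that mixture.
So $Q$ contains the $K-3$ point masses $\delta_5,\dots,\delta_{K+1}$.
For each edge of the 4-cycle \eqref{eq:square},
$Q$ contains either a measure whose support is exactly that edge or the point masses at both its ends.
Any $c$ edges of a cycle cover at least $c$ vertices, so this requires at least four further components.
That makes $K+1$ in all, a contradiction.
Hence $\rho_\conv>0$.

\section{Proof of Theorem~\ref{thm:deFinetti}}
\label{app:deFinetti}

Lemma~\ref{lem:rank} and Proposition~\ref{prop:balanced} give (ii)$\Rightarrow$(i).

Assume (i).
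Fix clopen sets $B_0,\dots,B_K\subseteq\X$ and $K+1$ clopen rectangles in $\X^\ell$,
each with one side left free, as in the definition of a slice.
Let $F_{ab}(t)$ be the indicator that $(X_{t+1},\dots,X_{t+\ell})$ lies in rectangle $a$ with $B_b$ as its free side.
Let $g$ be a bounded measurable function of finitely many coordinates,
and let $n\ge\ell$ exceed their indices.
Choose times $t_a$ with $(2a+1)n\le t_a<(2a+2)n$, $a=0,\dots,K$.
The corresponding windows are disjoint from each other and from the arguments of $g$.

Row $a$ of the matrix $(F_{ab}(t_a))$ is the vector $(1_{B_b})_b$ evaluated at the $a$th free coordinate,
multiplied by a factor that involves no free coordinate.
So $g\det(F_{ab}(t_a))$ is alternating in the $K+1$ free coordinates and has mean zero.
Average over all choices of $t_0,\dots,t_K$, using linearity in each row, and let $n\to\infty$.
The ergodic theorem and bounded convergence give
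\[
  \int g(x)\det\bigl(\lambda_a^x(B_b)\bigr)_{a,b=0}^K\,\mu(\mathrm{d}x)=0,
\]
where $\lambda_a^x$ is the slice, defined by rectangle $a$, of the ergodic component of $x$.
As $g$ is arbitrary, the determinant vanishes almost surely.
There are countably many such determinants, so Lemma~\ref{lem:rank} gives (ii).

By Proposition~\ref{prop:balanced}, $\mu\in\HHH_K$ implies (i).
Let $K\le2$ and assume (ii).
By Theorem~\ref{thm:zero} with $r=1$, almost every ergodic component is in $\HHH_K$.
Label-conditional exchangeability is defined by linear equalities between probabilities of clopen sets,
so $\HHH_K$ is convex and weakly compact.
It therefore contains the mixture $\mu$.

Finally, let $3\le K<|\X|$.
Let $\mu$ be the distribution of the process that starts at a uniformly random phase
and then draws independently from the measures $\nu_1,\dots,\nu_{K+1}$ of Appendix~\ref{app:zero} in cyclic order.
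It is stationary and ergodic and has rank at most $K$.
Suppose $\mu\in\HHH_K$.
Then $\Expect S_N\le1$ in Theorem~\ref{thm:rates}(a), so $\rho_\conv=0$ for the single regime $\mu$.
By Theorem~\ref{thm:zero}(a), $\mu$ is a mixture of the $Q_y$ for one $Q$.
So the conditional distribution of $X_1$ given $X_2,X_3,\dots$ is almost surely a mixture of $Q_1,\dots,Q_K$.
But $X_2,X_3,\dots$ determine the phase almost surely, so every $\nu_i$ is such a mixture.
This was shown to be impossible in Appendix~\ref{app:zero}.

\end{document}
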